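# Small gaps between complementarity Z-eigenvalues of integer tensors

Claude

*Autonomous unpublished manuscript*

**Abstract** The semidefinite relaxation algorithm for tensor Z-eigenvalue complementarity problems shrinks a step size until it falls below the distance between consecutive eigenvalues. This paper studies how small that distance can be for integer data. For every order $m\ge3$, every dimension $n\ge6$ and arbitrarily large $H$, we construct a tensor with entries $O(H)$ and exactly five complementarity Z-eigenpairs. Its two smallest eigenvalues differ by at most $H^{-cn^{3/2}(m-1)^{n-3}}$, where $c>0$ is an absolute constant. The algorithm therefore needs exponentially many reductions to reach the second eigenvalue, even if all subproblems are solved exactly. For fixed $m$, the exponent exceeds the one in Canny's gap theorem by a factor of order $\sqrt n$. For symmetric tensors of order $m\ge3$ we obtain the exponent $\lceil n/2\rceil(m-1)^{n-1}-1$ as $H\to\infty$. For symmetric matrices we obtain $n^2/2-O(1)$, which is asymptotically within a factor of two of optimal. The latter construction also gives symmetric integer matrices with ordinary eigenvalue gaps $H^{-\Omega(n^2)}$, a case left open by Abrams, Landau, Pommersheim and Srivastava.

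**Keywords** Complementarity Z-eigenvalue · Eigenvalue gap · Semidefinite relaxation · Lower bound

**Mathematics Subject Classification** 15A18 · 15A69 · 90C22 · 90C33

## 1 Introduction

We write $T^m(\mathbb R^n)$ for the real tensors of order $m$ and dimension $n$. A tensor $\mathcal A=(a_{i_1\dots i_m})$ defines the map
$$\mathcal Ax^{m-1}=\Big(\sum_{i_2,\dots,i_m}a_{ii_2\dots i_m}x_{i_2}\cdots x_{i_m}\Big)_{1\le i\le n}$$
and the form $\mathcal Ax^m=x^T\mathcal Ax^{m-1}$. The *height* of an integer tensor is the largest absolute value of its entries. Throughout, $d=m-1$ and $\|\cdot\|$ is the Euclidean norm.

**Definition 1.1** A pair $(\lambda,x)\in\mathbb R\times\mathbb R^n$ is a complementarity Z-eigenpair (CZ-eigenpair) of $\mathcal A$ if
$$0\le x\perp(\lambda x-\mathcal Ax^{m-1})\ge0,\qquad \|x\|=1.$$
When there are finitely many CZ-eigenvalues $\lambda_1<\dots<\lambda_L$ and $L\ge2$, their *gap* is $\gamma(\mathcal A)=\min_i(\lambda_{i+1}-\lambda_i)$.

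Up to a sign convention, these are the Pareto Z-eigenvalues of Song and Qi [13]. Zeng [15] proposed an algorithm that computes them in increasing order when they are finite in number. After finding $\lambda_{i-1}$, it divides a step size $\delta$ by five until $(\lambda_{i-1},\lambda_{i-1}+\delta]$ contains no CZ-eigenvalue. Each test is a polynomial optimization problem, solved by semidefinite relaxations. This device goes back to Cui, Dai and Nie [4]; see also [6, 10]. The number of tests is determined by $\gamma(\mathcal A)$ and is not estimated in [15]. The gap can be tiny for very small data.

**Example 1.1** Let $\mathcal A\in T^3(\mathbb R^6)$ satisfy
$$\mathcal Ax^2=x_4x+\begin{pmatrix}0\\ 2x_1(x_1-2x_2)-x_2^2\\ (x_1-2x_2)^2-(x_1+x_4+2x_5)x_3\\ x_3^2-(x_1+4x_4-4x_5)x_4\\ x_1(x_5-x_4)\\ 12(\|x\|^2-2x_1^2)\end{pmatrix}.$$
By Sect. 3.1, it has five CZ-eigenpairs. The two smallest eigenvalues are $t/\sqrt2$ and $t'/\sqrt2$, where $t,t'>0$ solve
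$$t(1+t)^2(1+4t)=t'(1+3t')^2=(5-2\sqrt6)^4 .$$
Both are about $7.36\cdot10^{-5}$, and they differ by about $3.3\cdot10^{-16}$.

Small quantities defined by integer polynomial systems have been studied extensively. Consider $n$ equations of degree $d$ in $n$ unknowns, with coefficients at most $H$. Canny's gap theorem [2] bounds the nonzero coordinates of the solutions below by a constant times $H^{-nd^n}$, under a finiteness assumption. Emiris, Mourrain and Tsigaridas [5] obtained the exponent $nd^{n-1}$ for isolated solutions. The standard examples use repeated powering and have exponents of order $d^{n-1}$; see [5, Sect. 3] and [8, Example 13].

For ordinary eigenvalues of integer matrices, Abrams, Landau, Pommersheim and Srivastava [1] constructed gaps $H^{-n^2/16+o(n^2)}$. Their matrices are nonsymmetric. They left the symmetric case open [1, Sect. 6], where the examples of [11, 14] have exponent linear in $n$.

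In this paper we construct the following families. The table lists exponents $e$ for which $\gamma(\mathcal A)=O(H^{-e})$ as the height $H\to\infty$ with $m,n$ fixed.

| Class | Exponent $e$ | Result |
|---|---|---|
| $m\ge3$, $n\ge6$, five CZ-eigenpairs | $\frac15(n-2)^{3/2}(m-2)(m-1)^{n-4}$ | Theorem 3.1 |
| $m=2$, $n\ge3$, symmetric | $2\lfloor n^2/4\rfloor-1$ | Theorem 3.2 |
| $m\ge3$, $n\ge2$, symmetric | $\lceil n/2\rceil(m-1)^{n-1}-1$ | Theorem 3.3 |

For fixed $m$ and large $n$, the first gap is smaller than the bounds of [2, 5] allow any nonzero coordinate to be. It cannot be obtained by computing a tiny coordinate and adding it to an eigenvalue. Instead, we perturb a powering chain in two ways whose effects on its last term agree to high order. This uses a weighted Prouhet–Tarry–Escott identity and only a bounded number of extra variables.

The second exponent has the optimal order. For $m\ge3$ our bounds show that the worst-case exponent is $m^{\Theta(n)}$, but they do not determine its exact growth.

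Section 2 collects preliminary facts. Section 3 contains the constructions and their consequences for the algorithm. Section 4 gives examples, and Sect. 5 concludes.

## 2 Preliminaries

Suppose $\mathcal Ax^{d}=p(x)x+G(x)$, where $p$ is a form of degree $d-1$. By homogeneity, the CZ-eigenpairs are exactly
$$\Big(\frac{\mu+p(x)}{\|x\|^{d-1}},\ \frac{x}{\|x\|}\Big),\tag{2.1}$$
where $\mu\in\mathbb R$ and $x\ne0$ satisfy
$$x\ge0,\qquad G_i(x)\le\mu x_i\ \text{ for all } i,\qquad G_i(x)=\mu x_i\ \text{ if }x_i>0.\tag{2.2}$$

A CZ-eigenvalue is a Z-eigenvalue of the principal subtensor on the support of its eigenvector. Hence matrices have finitely many CZ-eigenvalues, and so do symmetric tensors by [3]. The next proposition limits what any construction can achieve.

**Proposition 2.1** *Let $\mathcal A\in T^m(\mathbb R^n)$ be an integer tensor of height $H$ whose CZ-eigenvalues are finite in number and at least two.*

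(i) *If $m=2$, then $\gamma(\mathcal A)\ge(2nH)^{-(n^2-n-1)}$.*

(ii) *For every $m\ge2$, $\log(1/\gamma(\mathcal A))\le m^{O(n)}\log(2H)$.*

*Proof* (i) Two distinct CZ-eigenvalues are eigenvalues of principal submatrices. Either both are roots of one polynomial of degree $n$, or one of them has degree less than $n$. Their difference is thus a nonzero algebraic integer of degree at most $n(n-1)$. Its conjugates have modulus at most $2nH$, and their product is a nonzero integer.

(ii) We use [8, Theorem 1]. Let a basic closed semialgebraic set in $\mathbb R^N$ be defined by $q$ integer polynomials. Suppose that these and an integer objective have degree at most an even number $D$, and coefficients at most $H_0$ in modulus. Then a nonzero minimum of the objective on a compact connected component has modulus at least
$$\big(2^{4-N/2}D^N\max\{H_0,2N+2q\}\big)^{-N2^ND^N}.$$
Substituting $\lambda=\mathcal Ax^m$ in Definition 1.1 describes the compact set $\Omega$ of CZ-eigenvectors by $O(n)$ polynomials of degree at most $m+2$, with coefficients at most $m!H$. The objective $\mathcal Ax^m-\mathcal Ay^m$ takes finitely many values on $\Omega\times\Omega$, so it is constant on each connected component. Apply the bound with $N=2n$ and $D\le m+3$. □

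For $d\ge2$ and a vector $c$ of $b$ nonnegative integers, put
$$\Pi_c(T)=\prod_{j=1}^b(1+c_jT)^{d^{\,b-j}}.$$
For $\ell\ne0$, the base-$d$ digits of the multiplicity of $1+\ell T$ identify the indices $j$ with $c_j=\ell$. So $\Pi_c$ determines $c$. We call distinct vectors $c,c'$ a *$K$-pair* if $T^{K+1}$ divides $\Pi_c-\Pi_{c'}$.

The next lemma is the classical pigeonhole argument for the Prouhet–Tarry–Escott problem [7, Sect. 21.9], with weights. Cancellation of moments was also used by Qian and Wang [12] to produce close sums of square roots.

**Lemma 2.1** *For $K\ge1$ and $b=K(K+1)$, the set $\{0,1,\dots,d^{2K}\}^b$ contains a $K$-pair.*

*Proof* The integers $S_k(c)=\sum_jd^{b-j}c_j^k$ satisfy $0\le S_k(c)<d^{b+2Kk}$. Hence $(S_1,\dots,S_K)$ takes at most $d^{2Kb}$ values. There are more vectors than this, so two have the same values. They form a $K$-pair, because $\log\Pi_c=\sum_{k\ge1}(-1)^{k-1}S_k(c)T^k/k$ as formal power series. □

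## 3 Tensors with small gaps

### 3.1 Tensors of order at least three

Fix integers $d\ge2$, $h\ge2$ and $a,b,K\ge1$. Put $H=h^d$, and let $c,c'\in\{0,\dots,H\}^b$ be a $K$-pair. We use $n=a+b+3$ variables
$$x=(z_0,z_1,\dots,z_a,\ y_1,\dots,y_b,\ u,\ v).$$
Let $\sigma$ be the sum of all the variables. Define
$$\eta_0=z_a,\qquad \eta_i=z_{i-1}-hz_i\quad(1\le i\le a),\qquad y_0=\eta_a,$$
$$Q_j=z_0^{d-1}+c_jy_b^{d-1}+(c_j'-c_j)u^{d-1}\quad(1\le j\le b).$$
We take $\mathcal Ax^d=p(x)x+G(x)$, where $p=z_0^{d-2}y_b$ and
$$\begin{aligned}
G_{z_0}&=0,\\
G_{z_i}&=(hz_0)^{d-1}\eta_i-\eta_{i-1}^d&&(1\le i\le a),\\
G_{y_j}&=y_{j-1}^d-Q_jy_j&&(1\le j\le b),\\
G_u&=z_0^{d-1}(u-y_b),\\
G_v&=3H\sigma^{d-2}(\|x\|^2-2z_0^2).
\end{aligned}\tag{3.1}$$

To obtain the tensor, represent each product of linear forms by the tensor product of their coefficient vectors. Represent $\|x\|^2-2z_0^2$ by $\operatorname{diag}(-1,1,\dots,1)$. The slices for $G_{z_i}$, $G_{y_j}$ and $G_u$ have height at most $2H$, and the slice for $G_v$ has height $3H$. Thus $\mathcal A$ is an integer tensor of height at most $3H+1$.

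The variables $z_i$ produce a small number, and the variables $y_j$ raise it to a high power. The variable $u$ selects $c$ or $c'$, and $v$ gives the two resulting vectors the same norm.

**Proposition 3.1** *This tensor has exactly five CZ-eigenpairs, and*
$$0<\lambda_2-\lambda_1\le h^{-E},\qquad E=(K+1)(d-1)\big((a+1)d^a-1\big)d^b .$$

*Proof* We find all solutions of (2.2).

*Step 1: the face $z_0=0$.* Here $G_v>0$, so $v>0$. Since $\sigma\ge\|x\|\ge v$,
$$\mu=G_v/v\ge3H\|x\|^{d-1}.$$
Let $\rho$ be the largest coordinate other than $v$. We have $|\eta_i|\le h\rho$ and $-Q_j\le H\rho^{d-1}$. So every component of $G$ other than $G_v$ is at most $2H\rho^d$. If $\rho>0$, the equation for a coordinate equal to $\rho$ gives $3H\rho^d\le\mu\rho\le2H\rho^d$, which is impossible. Hence $x$ lies on the $v$-axis. This gives one CZ-eigenpair, with eigenvalue $3H$.

From now on $z_0=1$. Then $G_{z_0}=0$ forces $\mu=0$.

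*Step 2: the variables $z_i$.* Put $s=1/h$ and $\xi_i=s\eta_i$. Thus $\xi_0=sz_a\ge0$, and $\xi_i=sz_{i-1}-z_i$ for $i\ge1$. The conditions (2.2) read
$$\xi_i\le\xi_{i-1}^d,\qquad\text{with equality if } z_i>0 .$$
If $z_i=0$, then $\xi_i=sz_{i-1}\ge0$. If $z_i>0$, then $\xi_i=\xi_{i-1}^d$. By induction, all $\xi_i$ are nonnegative. It follows that $z_i\le s^i$ and $\xi_0\le s^{a+1}$, and then $\xi_i\le s^{(a+1)d^i}$. Therefore
$$z_i=s^i-\sum_{l=1}^is^{i-l}\xi_l\ \ge\ s^i-2s^{2a+2}>0.\tag{3.2}$$
So all the conditions are equalities. This gives $\xi_i=\xi_0^{d^i}$ and
$$\xi_0+\sum_{i=1}^as^{a+1-i}\xi_0^{d^i}=s^{a+1}.$$
By monotonicity, this equation has exactly one nonnegative root, and it lies in $(0,s^{a+1})$. Conversely, the root defines a solution through (3.2).

Thus $z$ is uniquely determined. Since $(a+1)d^a-1\ge3d/2$ and $H\ge4$, the number $r=y_0=h\xi_a$ satisfies
$$0<r\le h^{1-(a+1)d^a}\le H^{-3/2}\le 1/8.\tag{3.3}$$

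*Step 3: the variables $y_j$ and $u$.* The condition for $u$ says that $u=0$ or $u=y_b$.

Suppose $u=0$, and write $t=y_b$. Then $Q_j=1+c_jt^{d-1}$. Since $y_0>0$, the inequalities $G_{y_j}\le0$ force all $y_j>0$. Hence $Q_jy_j=y_{j-1}^d$ for every $j$. Eliminating $y_1,\dots,y_{b-1}$ gives
$$t\,\Pi_c(t^{d-1})=r^{d^b}.\tag{3.4}$$
This equation has exactly one positive root. Conversely, for that root the recursion $y_j=y_{j-1}^d/(1+c_jt^{d-1})$ ends with $y_b=t$, so it gives a solution.

In the same way, the case $u=y_b$ has exactly one solution. Its coordinate $t'=y_b$ satisfies
$$t'\,\Pi_{c'}(t'^{\,d-1})=r^{d^b}.\tag{3.5}$$
In both cases $0<y_j\le r^{d^j}\le8^{-j}$.

*Step 4: the variable $v$.* In both cases, the squares of the coordinates other than $v$ sum to at most $4/3+2/63<3/2$. The condition for $v$ therefore has exactly two solutions: $v=0$, and the positive value for which $\|x\|^2=2$. Together with Step 1, this gives exactly five CZ-eigenpairs.

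By (2.1), the two solutions with $z_0=1$ and $v>0$ have eigenvalues
$$2^{-(d-1)/2}\,t\qquad\text{and}\qquad2^{-(d-1)/2}\,t'.\tag{3.6}$$
Each solution with $v=0$ has an eigenvalue at least $\sqrt{4/3}$ times the corresponding number in (3.6).

*Step 5: comparison of $t$ and $t'$.* The polynomial $\Delta=\Pi_c-\Pi_{c'}$ is nonzero, has integer coefficients and is divisible by $T^{K+1}$. The absolute values of its coefficients sum to at most $C=2(1+H)^{d^b}$. By (3.3) and (3.4),
$$Ct\le2\Big(\frac{1+H}{H^{3/2}}\Big)^{d^b}\le2\Big(\frac58\Big)^2<1 .$$
At $T=t^{d-1}\le t$, the lowest nonzero term of $\Delta$ thus exceeds the sum of all the others in modulus. Hence
$$0<|\Delta(T)|\le CT^{K+1}.$$

The function $\psi(\tau)=\tau\Pi_{c'}(\tau^{d-1})$ has derivative at least $1$ on $[0,\infty)$. By (3.4) and (3.5), $\psi(t')-\psi(t)=t\Delta(T)$. Therefore
$$0<|t-t'|\le Ct\,T^{K+1}\le t^{(d-1)(K+1)}\le h^{-E}.$$
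In particular $|t-t'|\le t^2\le t/64$. By Step 4, the numbers (3.6) are then the two smallest CZ-eigenvalues, and the bound follows. □

**Theorem 3.1** *Let $m\ge3$ and $n\ge6$. Let $H=h^{m-1}$ for an integer $h\ge2$, and suppose $H\ge(m-1)^{\sqrt{2n}}$. There is an integer tensor $\mathcal A\in T^m(\mathbb R^n)$ of height at most $3H+1$ with exactly five CZ-eigenpairs, such that*
$$0<\lambda_2-\lambda_1\le H^{-\frac15(n-2)^{3/2}(m-2)(m-1)^{n-4}} .$$

*Proof* Let $K\ge1$ be the largest integer with $K(K+1)\le(n-2)/2$. Put $b=K(K+1)$ and $a=n-3-b$. Then
$$a+1\ge\frac{n-2}2\ge2,\qquad (K+1)^2\ge\frac23(K+1)(K+2)>\frac{n-2}3 .$$
Since $2K\le\sqrt{2n}$, Lemma 2.1 gives a $K$-pair with entries at most $H$. Apply Proposition 3.1. As $(a+1)d^a\ge4$,
$$\frac Ed\ge\frac34(K+1)(a+1)(d-1)d^{n-4}\ge\frac{\sqrt3}{8}(n-2)^{3/2}(d-1)d^{n-4}.$$
Finally, $h^{-E}=H^{-E/d}$ and $\sqrt3/8>1/5$. □

**Remark 3.1** Let $(\lambda,x)$ be a CZ-eigenpair of an integer tensor of order $m\ge3$ and height $H$. Suppose $\lambda\ne0$, and let $J$ be the support of $x$. Then $w=\lambda^{-1/(d-1)}x_J$ solves $\mathcal A_Jw^d=w$. If $w$ is an isolated complex solution, [5, Theorem 11] gives $\|w\|=O(H^{nd^{n-1}})$. Hence $|\lambda|=\Omega(H^{-nd^n})$, with a constant depending on $m,n$. For fixed $m$, the exponent in Theorem 3.1 is larger by a factor of order $\sqrt n$. Such bounds on the size of eigenvalues therefore do not provide a safe step size.

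### 3.2 Symmetric matrices

Wilkinson's example [11, 14] uses the decay of an eigenvector along a path attached to a large diagonal entry. We place such a path in the *inverse* matrix, where a diagonal entry can be exponentially larger than the height. As in [1], the quadratic exponent comes from raising an exponentially small number to a power of order $n$.

**Theorem 3.2** *Let $n\ge3$ and $h=g^2$ for an integer $g\ge2$. There is a symmetric integer $n\times n$ matrix $A$ of height at most $h+1$ with CZ-eigenvalues $\lambda,\lambda'$ such that*
$$0<\lambda'-\lambda\le2h^{\,1-2\lfloor n^2/4\rfloor}.\tag{3.7}$$
*Moreover, $\lambda$ is an eigenvalue of $A$, and $\lambda'$ is an eigenvalue of its leading principal submatrix $A'$ of size $n-1$.*

*Proof* Put $k=\lceil n/2\rceil$, so that $2\le k<n$. Let $S_j=x_j+\dots+x_n$ and $\epsilon_j=(-1)^{n-j}$. Define
$$\phi_1=x_1,\quad \phi_j=x_j-gx_{j-1}\ \ (1<j<k),\quad \phi_k=S_k-gx_{k-1},\quad \phi_j=S_j\ \ (j>k).$$
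Let $A$ be the symmetric matrix with
$$x^TAx=\sum_{j\le k}\phi_j^2+h\sum_{j>k}\epsilon_j\phi_j^2 .$$
Because the signs alternate, its entries lie in $\{0,-g,1,1\pm h\}$.

The basis dual to the forms $\phi_j$ is
$$v_j=\sum_{i=j}^kg^{i-j}e_i\quad(j\le k),\qquad v_j=e_j-e_{j-1}\quad(j>k).$$
Hence
$$M:=A^{-1}=\sum_{j\le k}v_jv_j^T+h^{-1}\sum_{j>k}\epsilon_jv_jv_j^T .$$
Setting $x_n=0$ shows that $M':=(A')^{-1}$ is the same sum without its last term. Thus
$$M=(M'\oplus0)+h^{-1}v_nv_n^T.\tag{3.8}$$
Let $\Lambda,\Lambda'$ be the largest eigenvalues of $M,M'$. Then
$$\Lambda\ge\Lambda'\ge M'_{kk}\ge h^{k-1}+1-h^{-1}>h^{k-1}.$$
Put $\lambda=1/\Lambda$ and $\lambda'=1/\Lambda'$.

*The estimate.* Let $x$ be a unit eigenvector of $M$ for $\Lambda$. The rows of $M$ below row $k$ give
$$h^k|x_n|\le|x_{n-1}|+|x_n|,\qquad h^k|x_j|\le|x_{j-1}|+|x_{j+1}|\quad(k<j<n).$$
By downward induction, $|x_j|\le\theta|x_{j-1}|$ for $j>k$, where $\theta=1/(h^k-1)=(1+\theta)h^{-k}$. Therefore
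$$|v_n^Tx|\le(1+\theta)^{n-k}h^{-k(n-k-1)} .$$
By (3.8), $\Lambda-\Lambda'\le h^{-1}(v_n^Tx)^2$. So
$$\lambda'-\lambda=\frac{\Lambda-\Lambda'}{\Lambda\Lambda'}\le(1+\theta)^{2(n-k)}h^{1-2k(n-k)} .$$
Here $k(n-k)=\lfloor n^2/4\rfloor$, and the first factor is at most $\exp(2k/(4^k-1))<2$.

*Complementarity.* The off-diagonal entries of $M$ are positive in the leading $k\times k$ block. The other nonzero ones form the path $k,k+1,\dots,n$. We can therefore conjugate $A$ and $M$ by a diagonal sign matrix so that all off-diagonal entries of $M$, and hence of $M'$, are nonnegative. This preserves the height and the numbers $\lambda,\lambda'$.

Both $M$ and $M'$ are irreducible. Apply the Perron–Frobenius theorem after adding a multiple of the identity. It shows that $\Lambda,\Lambda'$ are simple and have positive unit eigenvectors $x,x'$. In particular, $(\lambda,x)$ is a CZ-eigenpair of $A$.

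Extend $x'$ by a zero. Then $Ax'=\lambda'x'+\tau e_n$ for some $\tau$, and multiplying by $x^T$ gives
$$\tau x_n=(\lambda-\lambda')\,x^Tx'.$$
If $\lambda=\lambda'$, then $\tau=0$, and $x'$ would be an eigenvector of $M$ for $\Lambda$ independent of $x$. So $\lambda<\lambda'$ and $\tau<0$. Hence $(\lambda',x')$ is a CZ-eigenpair as well. □

By Proposition 2.1(i), the exponent in (3.7) cannot be raised beyond $n^2-n-1$, even for nonsymmetric matrices. The matrix $A\oplus A'$ gives the following consequence for ordinary eigenvalues.

**Corollary 3.1** *Let $N\ge5$ be odd and $h=g^2$ for an integer $g\ge2$. Some symmetric integer $N\times N$ matrix of height at most $h+1$ has two distinct eigenvalues at distance at most $2h^{3/2-(N+1)^2/8}$.*

The exponent for symmetric matrices is therefore of order $N^2$ as the height tends to infinity, as it is for general matrices. In that regime the constant $1/8$ also improves the constant $1/16$ of [1].

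### 3.3 Symmetric tensors of order at least three

For this case we compose a polynomial of chain type (see [9]) with suitable linear forms.

**Theorem 3.3** *Let $m\ge3$ and $n\ge2$. There is a constant $C=C(m,n)$ such that, for every sufficiently large $H$, some symmetric integer tensor in $T^m(\mathbb R^n)$ of height at most $H$ satisfies*
$$\gamma(\mathcal A)\le C\,H^{\,1-\lceil n/2\rceil(m-1)^{n-1}}.$$

*Proof* Put $\kappa=\lceil n/2\rceil$ and $s=1/h$, where $h$ is a large integer. Let $(\alpha,\beta)=(0,1)$ if $n$ is even, and $(\alpha,\beta)=(1,0)$ if $n$ is odd. Let $j_1,\dots,j_{\kappa-1}$ be the indices $j\in\{2,\dots,n\}$ with $n-j$ odd.

As the $n$ coordinates of $x$, take $z_1,\dots,z_\kappa$ and one coordinate $\xi_j$ for each remaining $j\in\{2,\dots,n\}$. In particular, $\xi_n$ is a coordinate. Define the other $\xi_j$ as the linear forms
$$\xi_\alpha=z_1,\qquad \xi_{j_i}=z_{i+1}-sz_i,\qquad \xi_\beta=sz_\kappa .$$
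They satisfy
$$\xi_\beta=s^\kappa\xi_\alpha+\sum_{i=1}^{\kappa-1}s^{\kappa-i}\xi_{j_i}.\tag{3.9}$$
Put
$$f=\xi_0^m+\sum_{j=1}^{n-1}(-1)^j\xi_j^d\xi_{j+1}.$$
The symmetric tensor with $\mathcal Ax^m=mh^mf$ has integer entries and height at most $mnh^m$. The gradient of $f$ vanishes on the $\xi_n$-axis, so $0$ is a CZ-eigenvalue.

To find a second one, put
$$\nu_0=\kappa d^{n-1},\qquad \nu_j=\kappa\big(d^{n-1}-(-1)^{n-j}d^{j-1}\big)\quad(1\le j\le n).$$
Then $\nu_n=0$, all other $\nu_j$ are positive, and
$$d\nu_j+\nu_{j+1}=m\nu_0\ \ (1\le j<n),\qquad \nu_\beta-\nu_\alpha=\kappa,\qquad \nu_{j_i}>\nu_\beta .$$
On the hyperplane $\xi_n=1$, introduce coordinates $\zeta_1,\dots,\zeta_{n-1}$ by
$$\xi_\alpha=s^{\nu_\alpha}\zeta_1,\qquad \xi_j=s^{\nu_j}\zeta_j\quad(2\le j<n).$$
By (3.9), $\xi_\beta=s^{\nu_\beta}(\zeta_1+O(s))$. Also $\|x\|^2=1+O(s)$. Both error terms are polynomials in $(s,\zeta)$. Hence $s^{-m\nu_0}f/\|x\|^m$ extends analytically to $s=0$, where it equals
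$$P=\sum_{j=0}^{n-1}(-1)^jM_j,\qquad M_0=\zeta_1^m,\quad M_j=\zeta_j^d\zeta_{j+1}\ \ (j\ge1),\quad \zeta_n=1 .$$

For $\zeta>0$, the critical point equations of $P$ are
$$mM_0=dM_1,\qquad M_{j-1}=dM_j\quad(2\le j<n).$$
Taking logarithms gives a square linear system in $\log\zeta$. In its homogeneous part, all $\log M_j$ have a common value $\ell$. This gives successively $\log\zeta_1=\dots=\log\zeta_n=\ell/m$, and $\zeta_n=1$ forces $\ell=0$. The system is thus nonsingular, and $P$ has a nondegenerate critical point $\zeta^*>0$. By Euler's identity,
$$mP(\zeta^*)=(-1)^{n-1}M_{n-1}(\zeta^*)\ne0.$$

By the implicit function theorem, the critical point persists for small $s>0$. The corresponding vector $x$ is positive, since $z_1=\xi_\alpha$ and $z_{i+1}=\xi_{j_i}+sz_i$. It is a critical point of $\mathcal Ax^m/\|x\|^m$, so it gives a CZ-eigenpair. The eigenvalue is
$$mh^{m(1-\nu_0)}\big(P(\zeta^*)+o(1)\big)\ne0 .$$
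Taking $h=\lfloor(H/(mn))^{1/m}\rfloor$ completes the proof. □

### 3.4 The semidefinite relaxation algorithm

**Corollary 3.2** *Run Algorithm 3.1 of [15] with initial step size $\delta_0$ on the tensor of Theorem 3.1, and suppose that every optimization subproblem is solved exactly. Before it finds $\lambda_2$, the algorithm reduces the step size more than*
$$\tfrac15(n-2)^{3/2}(m-2)(m-1)^{n-4}\log_5H+\log_5\delta_0$$
*times.*

*Proof* After $R$ reductions the step size is $5^{-R}\delta_0$. The test in Step 2 of the algorithm succeeds only if this is less than $\lambda_2-\lambda_1$. □

The algorithm stops reducing once $\delta<\gamma(\mathcal A)$. By Proposition 2.1(ii), the worst-case number of reductions over finite spectra is therefore $m^{\Theta(n)}\log H$, for $m\ge3$, $n\ge6$, fixed $\delta_0$ and large $H$.

A faster rule such as $\delta:=\delta^2$ would need fewer tests, but not shorter numbers. Every admissible rational $\delta$ has denominator greater than $1/(\lambda_2-\lambda_1)$, and hence exponentially many digits.

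## 4 Numerical examples

The figures below are evaluations of the bounds of Sect. 3. No solver was run.

**Example 4.1** Let $m=3$, $h=2$, $b=2$, $c=(1,4)$ and $c'=(3,0)$. These vectors form a $2$-pair, since
$$(1+T)^2(1+4T)-(1+3T)^2=4T^3 .$$
Proposition 3.1 gives tensors of height at most $13$ in every dimension $n=a+5\ge6$. The case $n=6$ is Example 1.1.

For $n=10$, we have $\lambda_2-\lambda_1\le2^{-2292}$. Starting from $\delta_0=0.05$, the value suggested in [15], at least $986$ reductions are needed. For $n=20$, the gap is at most $2^{-6291444}$ and more than $2.7$ million reductions are needed.

**Example 4.2** For $n=4$ and $g=2$, Theorem 3.2 gives
$$A=\begin{pmatrix}5&-2&-2&2\\-2&1&1&-1\\-2&1&-3&3\\2&-1&3&1\end{pmatrix},\qquad\gamma(A)\le2^{-13}.$$
For $n=20$ the height is still $5$, and $\gamma(A)\le2^{-397}$.

## 5 Conclusions

Finiteness of the CZ-spectrum does not give a polynomial bound on the number of subproblems in the algorithm of [15], even for tensors with five eigenpairs. For matrices, symmetric or not, the optimal gap exponent lies between $n^2/2-O(1)$ and $n^2-n-1$. For fixed $m\ge3$, it is at least a constant times $n^{3/2}(m-1)^n$ and at most $m^{O(n)}$. We have not closed the distance between these two bounds. By Proposition 3.1, $K$-pairs of length $O(K)$ would raise $n^{3/2}$ to $n^2$; we do not know whether they exist.

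## References

1. Abrams, A., Landau, Z., Pommersheim, J., Srivastava, N.: On eigenvalue gaps of integer matrices. arXiv:2212.07032
2. Canny, J.: The Complexity of Robot Motion Planning. MIT Press, Cambridge (1988)
3. Cartwright, D., Sturmfels, B.: The number of eigenvalues of a tensor. Linear Algebra Appl. **438**, 942–952 (2013)
4. Cui, C., Dai, Y., Nie, J.: All real eigenvalues of symmetric tensors. SIAM J. Matrix Anal. Appl. **35**, 1582–1601 (2014)
5. Emiris, I.Z., Mourrain, B., Tsigaridas, E.P.: The DMM bound: multivariate (aggregate) separation bounds. In: Proceedings of ISSAC (2010). arXiv:1005.5610
6. Fan, J., Nie, J., Zhou, A.: Tensor eigenvalue complementarity problems. Math. Program. **170**, 507–539 (2018)
7. Hardy, G.H., Wright, E.M.: An Introduction to the Theory of Numbers, 5th edn. Oxford University Press, Oxford (1979)
8. Jeronimo, G., Perrucci, D., Tsigaridas, E.: On the minimum of a polynomial function on a basic closed semialgebraic set and applications. SIAM J. Optim. **23**, 241–255 (2013). arXiv:1112.0544
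9. Kreuzer, M., Skarke, H.: On the classification of quasihomogeneous functions. Commun. Math. Phys. **150**, 137–147 (1992)
10. Nie, J., Zhang, X.: Real eigenvalues of nonsymmetric tensors. Comput. Optim. Appl. **70**, 1–32 (2018)
11. Parlett, B., Lu, T.-T.: Minimum eigenvalue separation. Technical report, University of California, Berkeley (1992)
12. Qian, J., Wang, C.A.: How much precision is needed to compare two sums of square roots of integers? Inf. Process. Lett. **100**, 194–198 (2006)
13. Song, Y., Qi, L.: Eigenvalue analysis of constrained minimization problem for homogeneous polynomial. J. Global Optim. **64**, 563–575 (2016)
14. Wilkinson, J.H.: The Algebraic Eigenvalue Problem. Clarendon Press, Oxford (1965)
15. Zeng, M.: Tensor Z-eigenvalue complementarity problems. Comput. Optim. Appl. **78**, 559–573 (2021)
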